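# Exact Recovery of the Number of Components by Smoothed Likelihood in Conditional Independence Multivariate Finite Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonparametric mixtures of product densities, we study the maximum smoothed likelihood estimator when the number of components is left free and is not penalized. The estimator is shown to approach the decompositions of the data density that have least average Fisher information. Under an explicit inequality on the true mixture, it has exactly the true number of distinct components with probability tending to one, and it equals the estimator computed with that number known. The inequality is necessary apart from its strictness, and it holds once enough coordinates separate the components. For sample size $n$, bandwidth $h$ and dimension $r$, recovery occurs when $\min(nh^4,nh^r/\log n)$ tends to infinity and fails when it tends to zero. If the weights are given a vanishing lower bound, the threshold becomes $nh^4$ in every dimension.

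**AMS Subject Classification:** 62G05; 62G20; 62H30

## 1. Introduction

Kernel-based iterations are a standard way to fit multivariate mixtures whose component densities are unspecified. Benaglia et al. (2009) introduced an EM-like iteration, and Levine et al. (2011) modified it so that it increases a smoothed likelihood. Zhu and Hunter (2016) rewrote that likelihood as a penalized Kullback–Leibler divergence. They obtained the iteration as a nonlinearly smoothed majorization-minimization (NSMM) algorithm, sharpened its descent property, and proved that an optimum exists. Du Roy de Chaumaray et al. (2025) studied consistency and rates of convergence. In all of this work the number of components is given.

The model says that independent observations $X_1,\dots,X_n$ in $\mathbb R^r$ have density
$$
g(x)=\sum_{j=1}^m\lambda_jf_j(x),\qquad f_j(x)=\prod_{k=1}^rf_{j,k}(x_k).\tag{1}
$$
For $r\ge3$ it is identifiable under a linear independence condition (Hall and Zhou 2003; Allman et al. 2009). When $m$ is unknown, it has been estimated by a separate device. Kasahara and Shimotsu (2014) test matrix ranks, Kwon and Mbakop (2021) threshold singular values, and Du Roy de Chaumaray and Marbac (2024) add an order penalty to a binned likelihood.

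This paper asks what the smoothed likelihood does when no such device is used. One might expect it to keep adding components, since every density is a limit of mixtures of products. However, the roughness penalty isolated by Zhu and Hunter is convex, so it charges for dividing a component into unequal pieces. We show that this charge can determine $m$ exactly. The main results are Theorems 4.5 and 4.6, which say for which mixtures and bandwidths this happens. Theorem 4.3 identifies the limit of the estimator whether or not the mixture is of the favorable kind.

Several ideas are borrowed. We certify optimality by the gradient function of Lindsay (1983). Our condition on the mixture is an analogue of the irrepresentable condition of Zhao and Yu (2006) and the nondegenerate source condition of Duval and Peyré (2015). De Castro et al. (2021) apply the latter to location mixtures. Fisher information is the roughness penalty of Good and Gaskins (1971); see Eggermont and LaRiccia (2001) for this penalty and for nonlinear smoothing. For parametric components, Chen and Khalili (2008) merge components through an explicit penalty, while Polyanskiy and Wu (2020) and Han et al. (2026) bound the number of atoms of the unpenalized estimator. Here the components are infinite-dimensional, and their number is recovered exactly with no change to the objective function.

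## 2. Estimation with an Unspecified Number of Components

### 2.1 Setup and Notation

Let $\Omega=[0,1]^r$ with $r\ge3$. We assume the following throughout.

(i) Each $\lambda_j$ is positive, $\log f_{j,k}\in C^2[0,1]$, and $f_{j,k}'(0)=f_{j,k}'(1)=0$.

(ii) For $k=1,2,3$, the functions $f_{1,k},\dots,f_{m,k}$ are linearly independent.

(iii) The kernel is the reflected Gaussian
$$s_h(x,y)=\sum_{p\in\mathbb Z}\{K_h(x-y+2p)+K_h(x+y+2p)\},$$
where $K_h$ is the $N(0,h^2)$ density.

(iv) The bandwidth satisfies $h\log^2n\to0$ and $nh^2/\log^3n\to\infty$.

This kernel is symmetric and doubly stochastic, with $e^{-C/h^2}\le s_h\le C/h$. Let $S$ be the corresponding smoothing operator, applied in each coordinate, and let $\mathcal N\varphi=\exp(S\log\varphi)$. If a function on $[0,1]$ is extended evenly with period 2, then $Sv(x)=E\,v(x+h\zeta)$ for a standard normal $\zeta$. Thus $S=e^{t\Delta}$, where
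$$t=h^2/2 .$$

Put $w_j=\lambda_jf_j/g$ and $\theta_j=\log(\lambda_jf_j)$. Let $\mathcal P$ be the set of product densities on $\Omega$. Let $\mathcal P_h$ consist of those whose factors have the form $S\pi$ for a probability measure $\pi$. We write
$$KL(u,v)=\int\{u\log(u/v)+v-u\},\qquad I(\varphi)=4\int|\nabla\sqrt\varphi|^2,\qquad Z(\varphi)=\int\mathcal N\varphi\le1 .$$

The empirical measure is $\mathbb E_n$, and $\mathbb E$ is expectation under $g$. The *infinite-sample version* of a statement replaces $\mathbb E_n$ by $\mathbb E$ and asserts the conclusion for all small $h$. "With high probability" means with probability tending to one. Constants in $\lesssim$ may depend on the true mixture, but not on $n$ or $h$.

### 2.2 Main Optimization Problem

A candidate is a tuple $e=(\alpha_1\varphi_1,\dots,\alpha_M\varphi_M)$ with $\alpha_i>0$, $\varphi_i\in\mathcal P$ and $\log\varphi_i$ bounded. The objective function of Zhu and Hunter (2016) is
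$$
l_n(e)=-\mathbb E_n\log q_e+\sum_i\alpha_i,\qquad q_e=\sum_i\alpha_i\mathcal N\varphi_i .\tag{2}
$$
We consider two problems, in neither of which $M$ is specified.

- The **free problem** minimizes $l_n$ over all candidates.
- The **floored problem** minimizes $l_n$ subject to $\sum_i\alpha_i=1$ and $\alpha_i\ge\varepsilon_n$ for all $i$, where $\varepsilon_n\to0$.

The NSMM update is $G(e)_i=PS(w_i^e\,\mathbb E_n)$. Here $w^e_i=\alpha_i\mathcal N\varphi_i/q_e$, and $P$ replaces a function by the product of its marginals, rescaled to the same total mass. The majorization argument of Zhu and Hunter (2016, Section 3) gives, for every $M$,
$$
l_n(e)-l_n(G(e))\ge\sum_iKL(G(e)_i,e_i).\tag{3}
$$
The same argument gives strict descent if the $\varphi_i$ are updated with the weights held fixed, unless no $\varphi_i$ changes. Hence minimizers in both problems have $\varphi_i\in\mathcal P_h$ and $\sum_i\alpha_i=1$. They exist because $\mathcal P_h$ is compact and $M$ may be bounded: by $n+1$ in the free problem (Carathéodory's theorem), and by $1/\varepsilon_n$ in the floored one.

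A *splitting* of $e$ replaces components by several copies of the same density, with the same total weight. This changes neither $l_n$ nor the mixing measure $\sum_i\alpha_i\delta_{\varphi_i}$.

## 3. The Role of Fisher Information

### 3.1 The Roughness Penalty

The penalty in the formulation of Zhu and Hunter is $\sum_i\alpha_i\{1-Z(\varphi_i)\}$. The next lemma bounds it from below.

**Lemma 3.1.** *Let $\varphi=\prod_k\varphi_k\in\mathcal P_h$, $Z=Z(\varphi)$ and $\nu=\mathcal N\varphi/Z$. Then*

*(a) $I(\mathcal N\varphi_k)\le4(1-Z)/h^2$ for each $k$;*

*(b) $-\log Z\ge tI(S\nu)+KL(S\nu,\varphi)$;*

*(c) $\|\sqrt\varphi-\sqrt{\mathcal N\varphi}\|_2^2\le2(1-Z)$.*

*Proof.* See Appendix A.1. ∎

Call a probability measure $\Pi$ on $\mathcal P$ a *decomposition* of $g$ if $\int\varphi\,d\Pi(\varphi)=g$. Call it *Fisher-minimal* if it minimizes $\int I\,d\Pi$ among all decompositions.

### 3.2 A Dual Certificate

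A function on $\Omega$ is *additive* if it is a sum of functions of single coordinates. An example is
$$V_j=-4\,\Delta\sqrt{f_j}\big/\sqrt{f_j}=-2\Delta\theta_j-|\nabla\theta_j|^2,$$
the first variation of $I$ at $f_j$. It satisfies $\int V_jf_j=I(f_j)$.

**Lemma 3.2.** *There is exactly one function $\xi=\sum_jw_j\beta_j$, with each $\beta_j\in L^2$ additive, such that*
$$\int(\xi-V_j)f_j\,a=0\quad\text{for every } j\text{ and every additive }a\in L^2.\tag{4}$$
*It is continuous.*

*Proof.* See Appendix A.2. ∎

By (4), the functional $I(\varphi)-\int\xi\varphi$ on $\mathcal P$ vanishes and is stationary at each $f_j$. Our condition says that these points are its only minima and are nondegenerate. Put $d_j(\varphi)^2=\sum_k\|\sqrt{\varphi_k}-\sqrt{f_{j,k}}\|_2^2$.

**Condition (C).** There is $c>0$ such that
$$I(\varphi)-\int\xi\varphi\ \ge\ c\min_jd_j(\varphi)^2\qquad\text{for all }\varphi\in\mathcal P .$$

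This condition involves neither $n$ nor $h$. Since $\int\xi g=\sum_j\lambda_jI(f_j)$, integrating it against a decomposition shows that (1) is then the unique Fisher-minimal decomposition.

**Proposition 3.3.** *Condition (C) holds in each of the following cases.*

*(a) $m=1$.*

*(b) The number $m$ is arbitrary, $\lambda_j\ge1/B$, $\|\log f_{j,k}\|_{C^2}\le B$, $KL(f_j,f_i)\ge br$ for all $i\ne j$, and $r\ge r_0(m,B,b)$.*

*(c) $m=2$, $r\ge3$ is arbitrary, $f_{1,k}\propto e^{\kappa\cos\pi x}$, $f_{2,k}\propto e^{-\kappa\cos\pi x}$, and $\kappa\ge\kappa_0(r,\lambda_1)$.*

*Proof.* See Appendix A.3. ∎

Part (b) covers every repeated-measures model, in which $f_{j,k}$ does not depend on $k$, once there are enough repetitions. The univariate densities may overlap heavily.

**Remark 1.** Condition (C) can fail. Take $m=2$, $r=3$ and equal weights. Let the first factors be $1\pm\frac12\cos L\pi x$ for an integer $L$, and the other factors $1\pm\frac12\cos\pi x$. Write the latter as mixtures of $1\pm\frac34\cos\pi x$ and collect terms. This gives a four-component decomposition whose first factors are $1+a\cos L\pi x$, with values $|a|<\frac12$ not depending on $L$. Since $I(1+a\cos L\pi x)=L^2\pi^2(1-\sqrt{1-a^2})$, the true decomposition is not Fisher-minimal for large $L$.

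## 4. Exact Recovery of the Number of Components

We begin with the fit that is told the value of $m$.

**Lemma 4.1.** *With high probability, $l_n$ has a minimizer $\hat e=(\hat\lambda_j\hat f_j)_{j\le m}$ among $m$-component candidates that is unique up to relabeling. It satisfies $\|\log\hat e_j-\theta_j\|_\infty=o(1)$. In the infinite-sample version the minimizer $e^h$ also satisfies $g/q_{e^h}=1+t\xi+o(t)$ uniformly.*

*Proof.* See Appendix A.4. ∎

Write $\hat q=q_{\hat e}$, and define the measure $\mu=\mathbb E_n/\hat q$ and the gradient function
$$D(\varphi)=\mu(\mathcal N\varphi)=\frac1n\sum_{i=1}^n\frac{\mathcal N\varphi(X_i)}{\hat q(X_i)} .$$
Let $q_h$ and $D_h$ be their infinite-sample counterparts. With $\Psi(y)=y-1-\log y\ge0$, every candidate satisfies
$$
l_n(e)-l_n(\hat e)=\sum_i\alpha_i\{1-D(\varphi_i)\}+\mathbb E_n\Psi(q_e/\hat q).\tag{5}
$$
We therefore need to know $\mu$ with an error smaller than $t$. Put $\|v\|_{BV}=\|v\|_\infty+\mathrm{TV}(v)$ and
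$$R_n=\min\{nh^4,\ nh^r/\log n\}.$$

**Lemma 4.2.** *Suppose $nh^4\to\infty$. There are constants $\omega_n\to0$ such that the following hold with high probability.*

*(a) For every product function $v=\prod_kv_k$,*
$$\Big|\mu(v)-\int(1+t\xi)v\Big|\le\omega_nt\prod_k\|v_k\|_{BV}.$$

*(b) If $R_n\to\infty$, then for every $\varphi\in\mathcal P_h$ and every box $B\subset\Omega$,*
$$\Big|\mu(1_B\mathcal N\varphi)-\int_B(1+t\xi)\mathcal N\varphi\Big|\le\omega_n\{t+1-Z(\varphi)\}.$$

*Both parts also hold with $(\mathbb E_n/g,0)$ in place of $(\mu,\xi)$, and in the infinite-sample version.*

*Proof.* See Appendix A.5. ∎

The first consequence does not require (C). Equip $\mathcal P$ with the $L^1$ metric.

**Theorem 4.3.** *If $R_n\to\infty$, the Prokhorov distance from the mixing measure of any solution of the free problem to the set of Fisher-minimal decompositions of $g$ tends to zero in probability.*

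*Proof.* See Appendix A.6. ∎

In the example of Remark 1, the free estimator is therefore inconsistent for the true components. Under (C), the next lemma improves convergence to exact equality.

**Lemma 4.4.** *Assume (C) and $nh^4\to\infty$, and let $\omega_n'\to0$. With high probability, every $\varphi\in\mathcal P_h$ with*
$$\int(1+t\xi)\mathcal N\varphi\ge1-\omega_n't\tag{6}$$
*satisfies $D(\varphi)\le1$, with equality only if $\varphi\in\{\hat f_1,\dots,\hat f_m\}$. The infinite-sample version also holds.*

*Proof.* See Appendix A.7. ∎

**Theorem 4.5.** *Assume (C).*

*(a) For all small $h$, the solutions of the infinite-sample free problem are exactly the splittings of $e^h$.*

*(b) If $R_n\to\infty$, then with high probability the solutions of the free problem are exactly the splittings of $\hat e$.*

*(c) If $nh^4\to\infty$ and $\varepsilon_n^2nh^3/\log^2n\to\infty$, the same is true of the floored problem.*

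*In each case the fitted mixing measure is unique and has exactly $m$ atoms.*

*Proof.* See Appendix A.8. ∎

When $nh^4\to\infty$, the choice $\varepsilon_n=1/\log n$ always satisfies the requirement in (c). Our last result shows that the hypotheses on the bandwidth and on the mixture are sharp.

**Theorem 4.6.** *With high probability, every solution has more than $m$ distinct components in each of the following cases:*

*(a) the free problem, if $R_n\to0$;*

*(b) the floored problem, if $nh^4\to0$;*

*(c) the free problem, if $nh^4\to\infty$ and $I(\varphi)<\int\xi\varphi$ for some $\varphi\in\mathcal P$.*

*Proof.* See Appendix A.9. ∎

**Remark 2.** Assume (C) and take the customary bandwidth $h\asymp n^{-1/5}$. The free problem recovers $m$ for $r=3,4$ and overestimates it for $r\ge5$, where narrow components around a few observations become profitable. The floored problem recovers $m$ for every $r$.

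## 5. Discussion

Nonlinear smoothing was introduced to give a kernel-based iteration an objective function. We have shown that it also chooses among decompositions of the data density, and that under (C) it chooses the true number of components exactly. The free problem is convex in the mixing measure. Theorem 4.5(b) therefore also says that the nonconvex $m$-component problem has an exact convex relaxation, although an infinite-dimensional one.

Fisher-minimal decompositions resemble those defining the common information of Wyner (1975), with Fisher information in place of negative entropy. They need not have the fewest components. Remark 1 and Theorem 4.3 thus show a real risk in fitting surplus components. The dedicated estimator of $m$ of Kwon and Mbakop (2021) does not need (C).

Our theorems concern global minimizers and do not assert that NSMM reaches one from every start. We have not treated the critical case in which $R_n$ has a finite positive limit, mixtures that satisfy (C) only with $c=0$, or densities outside assumption (i).

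## Appendix A. Mathematical Proofs

### A.1 Proof of Lemma 3.1

(a) The extension of $\varphi_k$ to $\mathbb R$ is the convolution of $K_h$ with a positive measure. Hence $(\log\varphi_k)''\ge-h^{-2}$, and $v=S\log\varphi_k$ inherits this bound. Shifting $\zeta$ by $s$ and applying Jensen's inequality gives
$$
S\varphi_k(x)=E\big[\varphi_k(x+hs+h\zeta)e^{-s\zeta-s^2/2}\big]\ge e^{v(x+hs)-s^2/2}\ge e^{v(x)+hsv'(x)-s^2}.
$$
With $s=hv'(x)/2$ we get $S\varphi_k\ge e^v(1+h^2v'^2/4)$. Integrate, and use $\int e^v\ge Z$.

(b) Since $\log\nu=S\log\varphi-\log Z$ and $S$ is symmetric,
$$-\log Z=\int\nu\log\nu-\int S\nu\log S\nu+KL(S\nu,\varphi).$$
The first two terms together equal $\int_0^tI(e^{s\Delta}\nu)\,ds$, by de Bruijn's identity. The integrand is nonincreasing in $s$ because $I$ is convex and translation invariant on periodic functions.

(c) Let $\psi=\sqrt\varphi$. Jensen's inequality gives $0\le\sqrt{\mathcal N\varphi}\le S\psi$, so $\|S\psi-\sqrt{\mathcal N\varphi}\|_2^2\le\|S\psi\|_2^2-Z$. The spectrum of $S$ lies in $[0,1]$, so $\|\psi-S\psi\|_2^2\le1-\|S\psi\|_2^2$. Combine the two bounds. ∎

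### A.2 Proof of Lemma 3.2

We also establish operator bounds for later use. Let $\mathcal H$ be the Hilbert space of $m$-tuples of additive functions, with
$$\langle a,b\rangle=\sum_j\lambda_j\int f_ja_jb_j$$
and norm $\|a\|$. Put $\|a\|_p=\max_j\|a_j\|_{L^p}$. Let $a_j^{(k)}$ be the conditional mean of $a_j$ given $x_k$ under $f_j$, and let $\bar a_j=\int f_ja_j$. Then $a_j=\sum_ka_j^{(k)}-(r-1)\bar a_j$. Testing against functions of one coordinate shows that
$$\|b\|_\infty\asymp\sup\{\langle b,a\rangle:\|a\|_1\le1\}.\tag{7}$$

Define $T:\mathcal H\to L^2(g)$ and a pointwise covariance by
$$Ta=\sum_jw_ja_j,\qquad\Gamma(a,b)=\sum_jw_ja_jb_j-Ta\,Tb .$$
Put $H=T^*T$ and $A=\mathrm{Id}-H$, so that $\langle Aa,b\rangle=\mathbb E\Gamma(a,b)$. Define $A_h$ by $\langle A_ha,b\rangle=\mathbb E\Gamma(Sa,Sb)$, and let $H_h=\mathrm{Id}-A_h$.

*Step 1: $\rho:=\|A\|<1$.* By (ii), for $k\le3$ there are bounded functions $\chi_{j,k}$ with $\int\chi_{j,k}f_{i,k}=1_{\{i=j\}}$. Fix $j$ and $k\ge3$. Integrate $g\,Ta=\sum_i\lambda_if_ia_i$ against $\chi_{j,1}(x_1)\chi_{j,2}(x_2)v(x_k)$. The terms with $i\ne j$ vanish because $a_i$ is additive.

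Taking $v=a_j^{(k)}-\bar a_j$ gives $\|v\|_2\lesssim\|Ta\|_{L^2(g)}$. The cases $k=1,2$ follow by permuting the first three coordinates. Taking $v=1$ then bounds $\bar a_j$. Thus $\|a\|\lesssim\|Ta\|_{L^2(g)}$, and since $A\ge0$ the claim follows.

Moreover, $(Sa_j)^2\le S(a_j^2)$ and $Sf_j/f_j\to1$ uniformly. Hence $\|A_h\|\le\rho+o(1)$.

*Step 2: the supremum norm.* Let $E_k=\operatorname{diag}(\lambda_jf_{j,k})$, and let $C_k$ be the $k$th marginal of the matrix function $g(\operatorname{diag}w-ww^\top)$. Both are continuous. Step 1, applied to functions of $x_k$ alone, gives $0\le C_k\le\rho E_k$ pointwise. Separating the part of $a$ that depends on $x_k$, we find
$$E_k(A_ha)^{(k)}=S\big(C_k\,Sa^{(k)}\big)+O(\|a\|)$$
uniformly. Put $[a]=\max_k\sup|E_k^{1/2}a^{(k)}|$. Uniform continuity of $E_k$ and $C_k$ yields
$$[A_ha]\le(\rho+o(1))[a]+C\|a\| .$$
For a large constant $K$, the norm $\|a\|_*=[a]+K\|a\|$ is equivalent to $\|a\|_\infty$. In this norm, $A$ and $A_h$ for all small $h$ have operator norm at most some $\rho'<1$.

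By the Neumann series, $H^{-1}$ and $H_h^{-1}$ are uniformly bounded in both $\|\cdot\|$ and $\|\cdot\|_\infty$, and $H^{-1}$ preserves continuity. For continuous $b$,
$$H_h^{-1}b-H^{-1}b=H_h^{-1}(A_h-A)H^{-1}b\to0\quad\text{uniformly.}\tag{8}$$
Finally, (4) says that $H\beta=V$. Its unique solution $\beta=H^{-1}V$ is continuous, and $\xi=T\beta$. ∎

### A.3 Proof of Proposition 3.3

Write $F(\varphi)=I(\varphi)-\int\xi\varphi$. Let $\gamma>0$ be a common Poincaré constant, so that $\int f_{j,k}u'^2\ge\gamma\operatorname{Var}_{f_{j,k}}u$. Integration by parts gives
$$
I(\varphi)-\int V_j\varphi=4\sum_k\int f_{j,k}\Big|\Big(\sqrt{\varphi_k/f_{j,k}}\Big)'\Big|^2\ge2\gamma\,d_j(\varphi)^2.\tag{9}
$$
When $m=1$ we have $\xi=V_1$, which proves (a).

For the other cases we use two estimates. First, by (4), the function
$$s\mapsto\int(\xi-V_j)\prod_k\{(1-s)f_{j,k}+s\varphi_k\}$$
vanishes at $0$ together with its derivative. In its second derivative, factor each $\varphi_k-f_{j,k}$ as a difference of squares and apply the Cauchy–Schwarz inequality. This gives
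$$
\Big|\int(\xi-V_j)\varphi\Big|\le2r\,d_j(\varphi)^2\sup_{\tilde\varphi}\Big(\int(\xi-V_j)^2\tilde\varphi\Big)^{1/2},\tag{10}
$$
where $\tilde\varphi$ ranges over products whose $k$th factor is a convex combination of $\varphi_k$ and $f_{j,k}$.

Second, $(Aa)_j^{(k)}$ is the conditional mean of $a_j-Ta$ under $f_j$. Therefore
$$
\|A\|_{\infty\to\infty}\le4r\max_{j,k}\sup_yE_{f_j}[1-w_j\mid x_k=y].\tag{11}
$$

(b) Here constants depend only on $m,B,b$, and "negligible" means $O(e^{-cr})$. Suppose $d_j(\varphi)^2\le c_1r$, with $c_1$ small. Under any $\tilde\varphi$, the variable $\log(f_i/f_j)$ is a sum of $r$ independent terms bounded by $2B$. For $i\neq j$ its mean is at most $-br+4B\sqrt r\,d_j(\varphi)\le-br/2$. By Hoeffding's inequality, $\int(1-w_j)\tilde\varphi$ is negligible.

Changing one coordinate changes $1-w_j$ by a bounded factor. Taking $\varphi=f_j$ therefore shows that (11) is negligible. Since $\beta=\sum_{p\ge0}A^pV$ and $\|V\|_\infty=O(r)$, so is $\|\xi-TV\|_\infty$. Thus $|\xi-V_j|\le Cr(1-w_j)$ up to a negligible term. For large $r$, (9) and (10) now give $F(\varphi)\ge\gamma d_j(\varphi)^2$.

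Suppose instead that $d_j(\varphi)^2>c_1r$ for every $j$. Each $V_j$ has variance $O(r)$ under $\varphi$, so
$$\int\xi\varphi\le\int\varphi\max_jV_j+O(1)\le\max_j\int V_j\varphi+O(\sqrt r).$$
By (9), $F(\varphi)\ge\gamma c_1r$ for large $r$. Since $d_j^2\le2r$, this proves (C).

(c) Put $c_k=\cos\pi x_k$ and $s_k=\sin\pi x_k$. Then
$$V_{1},V_2=\pm2\pi^2\kappa\sum_kc_k-\pi^2\kappa^2\sum_ks_k^2,\qquad\log(w_1/w_2)=2\kappa\sum_kc_k+\text{const}.$$
Under $f_1$, each $c_k$ exceeds $0.6$ except with probability $O(e^{-c\kappa})$. If $r-1\ge2$ of them do, then $\sum_kc_k\ge0.2$. The case of $f_2$ is symmetric. So (11), and with it $\|\xi-TV\|_\infty$, is exponentially small in $\kappa$.

Hardy's inequality (Muckenhoupt 1972) states that
$$\int(u-u(0))^2f\le4\sup_x\Big(\int_x^1f\int_0^xf^{-1}\Big)\int u'^2f .$$
For $f=f_{1,k}$ the supremum is $O(1/\kappa)$, because $\cos\pi x-\cos\pi y\ge2(y-x)^2$ when $x\le y$. By symmetry, (9) holds for both components with $\gamma\ge c\kappa$.

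Next, $I(\varphi_k)\ge-\int(2u'+u^2)\varphi_k$ for any smooth $u$ vanishing at $0$ and $1$. Taking $u=-\pi\kappa s_kc_k$ gives
$$I(\varphi_k)+\pi^2\kappa^2\int s_k^2\varphi_k\ge\int\big\{2\pi^2\kappa+\pi^2(\kappa s_k^2-2)^2-4\pi^2\big\}\varphi_k\ge2\pi^2\kappa-4\pi^2 .$$
Since $TV\le\max_jV_j$, it follows that
$$F(\varphi)\ge2\pi^2\kappa\int\Big(r-\Big|\sum_kc_k\Big|\Big)\varphi-O(1).$$

Suppose that along a sequence $\kappa\to\infty$ there are $\varphi$ with $F(\varphi)<\min_jd_j(\varphi)^2$. Then $|\sum_kc_k|\to r$ in probability under $\varphi$. By independence, along a subsequence either all $c_k\to1$ or all $c_k\to-1$; say the former. The same then holds under every $\tilde\varphi$, so the supremum in (10) for $j=1$ is $o(\kappa)$. Now (9) and (10) give $F(\varphi)\ge(2c-o(1))\kappa\,d_1(\varphi)^2$, a contradiction. ∎

### A.4 Proof of Lemma 4.1

Put
$$\Lambda=\frac{\log^2n}h,\qquad\sigma=h^2+\sqrt{\frac{\log n}{nh}},\qquad\eta=\frac{\log n}{\sqrt n\,h}.$$
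All bounds below hold with high probability. In the infinite-sample version, the terms involving $n$ are absent.

*Step 1: empirical bounds.* For a bounded nonrandom function $y$ and $h'\in\{h/\sqrt2,h,2h\}$, Bernstein's inequality on a fine grid gives
$$
\sup_z\big|(\mathbb E_n-\mathbb E)\,y(X)s_{h'}(X_k,z)\big|\lesssim\sqrt{\log n/(nh)}.\tag{12}
$$
In particular the marginal kernel density estimates are bounded, and $\mathbb E_n|Sa_j|\lesssim\|a\|_1$.

The set $\{Sa:\|a\|_1\le n\}$ has a uniform $n^{-10}$-net of size $e^{O(\Lambda)}$. To build it, truncate the cosine series at frequency $h^{-1}\log n$ and round the coefficients. Consider a family of functions $u$ that depends on one or two such $Sa$, with Lipschitz constant $O(n)$, and on polynomially many further indices. Suppose $\mathbb Eu^2\le s^2$ and $|u|\le b$, where $s,b$ may depend on the further indices. Bernstein's inequality and a union bound give, uniformly,
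$$|(\mathbb E_n-\mathbb E)u|\lesssim s\sqrt{\Lambda/n}+b\Lambda/n+n^{-2}.\tag{13}$$
If $\|a\|_1\le1$, then $\|Sa\|_2^2$ and $\|Sa\|_\infty$ are $O(1/h)$. Therefore
$$|(\mathbb E_n-\mathbb E)\Gamma(Sb,Sa)|\lesssim\eta\,\|b\|_\infty\|a\|_1.\tag{14}$$

*Step 2: a local fixed point.* For bounded $\delta\in\mathcal H$, let $w^\delta$ be the posterior weights of the candidate $e^{\theta+\delta}$. Thus $w_j^\delta\propto w_j\exp(S\delta_j+S\theta_j-\theta_j)$. Define $u(\delta),U\in\mathcal H$ by
$$\langle u(\delta),a\rangle=\mathbb E_n\sum_jw_j^\delta Sa_j-\sum_j\lambda_j\bar a_j,\qquad\langle U,a\rangle=(\mathbb E_n-\mathbb E)\sum_jw_j^0Sa_j .$$
In these coordinates the NSMM update is $\delta\mapsto\Phi(u(\delta))$, where
$$\Phi(u)_j=\sum_k\log(1+u_j^{(k)})-(r-1)\log(1+\bar u_j).$$
The map $\Phi$ is smooth near $0$ in the supremum norm, with $\Phi(0)=0$ and derivative $\mathrm{Id}$ there.

By (7) and (12), $\|U\|_\infty\lesssim\sigma$. Assumption (i) gives $Sv=v+t\Delta v+o(t)$ uniformly for $v=\theta_j$ and $v=f_j$. Since $\Delta f_j/f_j=\Delta\theta_j+|\nabla\theta_j|^2$, we obtain
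$$u(0)-U=t\big\{(\Delta f_j/f_j)_j+A\Delta\theta\big\}+o(t)=-t(V+H\Delta\theta)+o(t).$$
The derivative of $u$ satisfies $\langle u'(\delta)b,a\rangle=\mathbb E_n\Gamma^\delta(Sb,Sa)$, where $\Gamma^\delta$ is $\Gamma$ with $w^\delta$ in place of $w$. By (7) and (14),
$$\|u'(\delta)-A_h\|_{\infty\to\infty}\lesssim\|\delta\|_\infty+h^2+\eta .$$

The update is therefore a contraction of a $\|\cdot\|_*$-ball of small fixed radius. Its fixed point $\hat\delta$ satisfies $\|\hat\delta\|_\infty\lesssim\sigma$ and
$$
\langle H_h\hat\delta,a\rangle=\langle u(0),a\rangle+(\mathbb E_n-\mathbb E)\Gamma(S\hat\delta,Sa)+O(\sigma^2\|a\|_1).\tag{15}
$$
Put $\hat e=e^{\theta+\hat\delta}$. By (8), (14) and (15),
$$\hat\delta=H_h^{-1}U-t(\beta+\Delta\theta)+o(t)+O(\sigma^2+\eta\sigma).$$
Expanding $\hat q/g=\sum_jw_j\exp(S\hat\delta_j+S\theta_j-\theta_j)$ gives, uniformly,
$$
g/\hat q=1+t\xi-TSH_h^{-1}U+o(t)+O(\sigma^2+\eta\sigma).\tag{16}
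$$
The infinite-sample version defines $e^h$ and gives the stated expansion of $g/q_h$. The sample iteration started at $e^h$ converges to $\hat e$, so $l_n(\hat e)\le l_n(e^h)$.

*Step 3: a likelihood inequality.* Consider candidates with $M\le n$, $\varphi_i\in\mathcal P_h$ and $\sum_i\alpha_i=1$. We have $\|\log\varphi_i\|_\infty\lesssim h^{-2}=o(n)$. Using the net of Step 1 and rounding the weights upward, each $q_e$ lies below one of $e^{O(M\Lambda)}$ fixed functions $q'$ with $\int(q'-q_e)\le n^{-4}$.

As in Barron and Cover (1991), apply Markov's inequality to $\prod_i\sqrt{q'/q_h}(X_i)$ and take a union bound over $q'$ and $M$. The result is
$$\mathbb E_n\log(q_e/q_h)\le2\,\mathbb E\sqrt{q_e/q_h}-2+CM\Lambda/n .$$
Equivalently, for all these candidates at once,
$$
l_n(e)-l_n(e^h)\ge\mathbb E\big(\sqrt{q_e/q_h}-1\big)^2+\sum_i\alpha_i\{1-D_h(\varphi_i)\}-CM\Lambda/n.\tag{17}
$$

*Step 4: global optimality among $m$ components.* Let $e'$ have $m$ components and $l_n(e')\le l_n(e^h)$. Put $e=G(e')$ and $\tau^2=t+\Lambda/n$. Since $g/q_h=1+O(t)$, inequality (17) gives
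$$\|\sqrt{q_e}-\sqrt g\|_2^2+\sum_i\alpha_i\{1-Z(\varphi_i)\}\lesssim\tau^2.\tag{18}$$
By Lemma 3.1(c), the density $\sum_i\alpha_i\varphi_i$ is within Hellinger distance $O(\tau)$ of $g$. Its univariate marginals are kernel density estimates, so they are bounded.

We now use simultaneous diagonalization, as in Bonhomme et al. (2016). For $k\le3$, let $B_k=(\int\chi_{j,k}\varphi_{i,k})_{j,i}$. These matrices are bounded, and
$$B_1\operatorname{diag}(\alpha)B_2^\top=\operatorname{diag}(\lambda)+O(\tau).$$
Hence $B_1$, $B_2$ and $\operatorname{diag}(\alpha)$ have bounded inverses. Insert a further test function $v(x_k)$ with $k\ge3$, and multiply by the inverse of the last display. This gives
$$B_1\operatorname{diag}\Big(\int v\varphi_{i,k}\Big)B_1^{-1}=\operatorname{diag}\Big(\int vf_{j,k}\Big)+O(\tau\|v\|_2).$$

For $k=3$ and $v=\sum_jj\chi_{j,3}$, the right side has separated eigenvalues. After relabeling, $B_1$ is therefore diagonal up to $O(\tau)$. General $v$ then gives $\|\varphi_{j,k}-f_{j,k}\|_2\lesssim\tau$ for $k\ge3$, so $B_3=\mathrm{Id}+O(\tau)$. The same argument with $B_3$ in place of $B_1$ covers $k=1,2$. It follows that $\alpha=\lambda+O(\tau)$.

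Because $|\partial_xs_h|\lesssim s_{2h}/h$, (12) shows that each $\varphi_{j,k}$ has Lipschitz constant $O(1/h)$. On $[0,1]$,
$$\|v\|_\infty^3\lesssim\operatorname{Lip}(v)\|v\|_2^2+\|v\|_2^3.\tag{19}$$
By (iv), $\tau^2/h\to0$, so $e$ lies in the ball of Step 2. Consequently $l_n(e')\ge l_n(e)\ge l_n(\hat e)$. By (3), equality forces $e'=e=\hat e$. ∎

### A.5 Proof of Lemma 4.2

*Step 1: boxes.* When $nh^4\to\infty$, we have $\sigma^2+\eta\sigma=o(t)$ and $\sigma\Lambda\to0$. For a box $B$, let $b_B\in\mathcal H$ represent the functional $a\mapsto\int_BTSa$. Then $\|b_B\|_\infty\lesssim1$ and $\|b_B\|^2\lesssim|B|$. Put
$$y_B=1_B/g-\sum_jw_j^0\,S(H_h^{-1}b_B)_j .$$
This function is nonrandom and finitely additive in $B$, with $|y_B|\lesssim1$ and $\mathbb Ey_B^2\lesssim|B|$. By (16),
$$
\mu(B)-\int_B(1+t\xi)=(\mathbb E_n-\mathbb E)y_B+(\mathbb E_n-\mathbb E)1_B\Big(\frac1{\hat q}-\frac1g\Big)+o(t)|B|.
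$$

First restrict to boxes whose corners lie on a dyadic grid of mesh about $1/n$. Apply (13) to all $\delta$ with $\|\delta\|_\infty\lesssim\sigma$. It shows that the middle term is $o(\sqrt{|B|/n}+1/n)$. Bernstein's inequality and a union bound show that the first term is $O(\sqrt{|B|\log n/n}+\log n/n)$.

For large boxes the logarithm can be removed. There are at most $(p+1)^r2^p$ dyadic boxes of volume $2^{-p}$. So, simultaneously for all dyadic boxes, the first term is
$$O_P(1)\big\{\sqrt{2^{-p}(p+1)/n}+(p+1)/n\big\}.$$
Each side of a grid box is a disjoint union of dyadic intervals, at most two of each length. Summing over the resulting dyadic boxes bounds the first term by $O_P(1)\{|B|^{1/3}/\sqrt n+(\log n)^{r+1}/n\}$.

Use this bound when $|B|>(\log n)^{-3}$, and the earlier one otherwise. We obtain
$$
\Big|\mu(B)-\int_B(1+t\xi)\Big|\le o(t)|B|+O_P(1)\Big\{\frac{\min(|B|^{1/3},\sqrt{|B|\log n})}{\sqrt n}+\frac{\log n}n\Big\}.\tag{20}
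$$
Since $\mu$ is a positive measure, inner and outer approximation extends (20) to all boxes.

*Step 2: product functions.* Let $v=\prod_kv_k$ have nonnegative factors and $\int v\le1$. Put $\Upsilon=\prod_k\|v_k\|_{BV}$. Decomposing the level sets of each $v_k$ into intervals writes $v=\int1_B\,d\pi(B)$. Here $\pi$ is a positive measure on boxes with mass at most $\Upsilon$, and $\int|B|\,d\pi\le1$. By (20) and Hölder's inequality,
$$
\Big|\mu(v)-\int(1+t\xi)v\Big|\le o(t)+O_P(1)\Big\{\frac{\min(\Upsilon^{2/3},\sqrt{\Upsilon\log n})}{\sqrt n}+\frac{\Upsilon\log n}n\Big\}.\tag{21}
$$
Part (a) follows by scaling each factor to have $\|v_k\|_{BV}=1$ and splitting it into positive and negative parts.

For (b), put $x=1+(1-Z(\varphi))/h^2$, so that $1\le x\le2h^{-2}$. Lemma 3.1(a) and the Cauchy–Schwarz inequality give $\mathrm{TV}(\mathcal N\varphi_k)\le2\sqrt x$. Thus $v=1_B\mathcal N\varphi$ has $\Upsilon\lesssim x^{r/2}$.

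If $r=3$, the braces in (21) are at most a constant times
$$x/\sqrt n+x\log n/(nh)=o(h^2x).$$
If $r\ge4$, then
$$\Upsilon\log n/n\lesssim(h^2x)^2\log n/(nh^r),$$
so the braces are again $o(h^2x)$. This proves (b).

For $\mathbb E_n/g$, repeat the argument with $y_B=1_B/g$. The infinite-sample version follows directly from Lemma 4.1. ∎

### A.6 Proof of Theorem 4.3

Let $W$ be the infimum of $\int I\,d\Pi$ over decompositions of $g$. For a decomposition $\Pi$ with finite cost, put $q_\Pi=\int\mathcal N(S\varphi)\,d\Pi$. The log-sum inequality and de Bruijn's identity give
$$\mathbb E\log\frac g{q_\Pi}\le\int\Big(\int\varphi\log\varphi-\int S\varphi\log S\varphi\Big)d\Pi\le t\int I\,d\Pi .$$
Also $e^{-C/h^2}\le q_\Pi\le S^2g$. Hence $\log^2(g/q_\Pi)\lesssim h^{-2}\Psi(q_\Pi/g)$, which has bounded expectation. Replacing $\mathbb E$ by $\mathbb E_n$ above therefore costs $O_P(n^{-1/2})=o_P(t)$.

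By Carathéodory's theorem, some finite candidate agrees with $q_\Pi$ at the observations. Any solution $e$ of the free problem thus has $\mathbb E_n\log(g/q_e)\le tW+o_P(t)$. Now use $-\log y\ge1-y+(\sqrt y-1)^2$ and Lemma 4.2(b) for $\mathbb E_n/g$:
$$
\mathbb E_n\big(\sqrt{q_e/g}-1\big)^2+(1-\omega_n)\sum_i\alpha_i\{1-Z(\varphi_i)\}\le tW+o_P(t).\tag{22}
$$

From any subsequence, pass to a further one along which these bounds hold almost surely. Let $\nu_i=\mathcal N\varphi_i/Z(\varphi_i)$. By (22), Lemma 3.1(b) and Pinsker's inequality, for every $K$,
$$\limsup\sum_i\alpha_i\min\{I(S\nu_i),K\}\le W,\qquad\sum_i\alpha_i\|S\nu_i-\varphi_i\|_1\to0 .$$
The sets $\{I\le K\}$ are compact in $\mathcal P$, and $I$ is lower semicontinuous. So the mixing measures are relatively compact, and every limit $\Pi_\infty$ has $\int I\,d\Pi_\infty\le W$.

For each box $B$, (22) gives $\mathbb E_n(1_Bq_e/g)\to\int_Bg$. Lemma 4.2(b) then gives $\int_Bq_e\to\int_Bg$, and Lemma 3.1(c) gives $\sum_i\alpha_i\int_B\varphi_i\to\int_Bg$. Thus $\Pi_\infty$ is a decomposition of $g$, and it is Fisher-minimal. ∎

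### A.7 Proof of Lemma 4.4

We work on the events of Appendices A.4 and A.5. All error terms are uniform over $\varphi$ satisfying (6).

*Step 1: $\varphi$ is uniformly close to a true component.* Since $\xi$ is bounded, (6) gives $1-Z(\varphi)=O(t)$. Let $\nu=\mathcal N\varphi/Z(\varphi)$. Continuity of $\xi$ gives $\int\xi\nu=\int\xi\,S\nu+o(1)$. Take logarithms in (6) and apply Lemma 3.1(b):
$$t\Big\{I(S\nu)-\int\xi\,S\nu\Big\}+KL(S\nu,\varphi)\le o(t).$$
By (C), we have $I(S\nu)=O(1)$, $KL(S\nu,\varphi)=o(t)$, and $d_j(S\nu)=o(1)$ for some $j$.

The functions $\sqrt{S\nu_k}$ are bounded in $H^1[0,1]$ and approach $\sqrt{f_{j,k}}$ in $L^2$, hence uniformly. For any probability measure $\pi$, the Cauchy–Schwarz inequality gives
$$4\big|(\sqrt{S\pi})'\big|^2\le\int\frac{(\partial_xs_h)^2}{s_h}\,d\pi\lesssim h^{-3}.$$
Also $\|\sqrt{\varphi_k}-\sqrt{S\nu_k}\|_2^2=o(h^2)$. By (19), $\varphi_k-f_{j,k}\to0$ uniformly.

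*Step 2: a formula for $D(\varphi)$.* Let $Q=(\mathcal N\hat f_j)\mu$. Since $\hat e$ is a fixed point of $G$, the measure $Q$ is a probability measure and its marginals satisfy $SQ_k=\hat f_{j,k}$.

Write $\varphi_k\propto\hat f_{j,k}e^{a_k}$ and $b_k=e^{Sa_k}-1$. Choose the additive constant in $a_k$ so that $\int b_k\,\mathcal N\hat f_{j,k}=0$. Then $\|a_k\|_\infty=o(1)$, and
$$
D(\varphi)=\frac{Q\big(\prod_k(1+b_k)\big)}{\prod_k\{1+Q(b_k)+\gamma_k\}},\qquad\gamma_k=Q\big(Se^{a_k}-e^{Sa_k}\big)\ge0.\tag{23}
$$
By (18), $1-Z(\hat f_j)=O(t)$. Lemma 3.1(a) then shows that $\mathcal N\hat f_{j,k}$ and $\mathcal N\varphi_k$, and hence $b_k$, are bounded in $H^1$. Put $|b|^2=\sum_k\|b_k\|_{H^1}^2$.

*Step 3: the numerator.* For nonempty $J\subset\{1,\dots,r\}$, Lemma 4.2(a) and the normalization of the $b_k$ give
$$Q\Big(\prod_{k\in J}b_k\Big)=t\int\xi\,\mathcal N\hat f_j\prod_{k\in J}b_k+o(t)\prod_{k\in J}\|b_k\|_{H^1}.$$
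In particular $Q(b_k)=O(t|b|)$. Terms with $|J|\ge3$ are $o(t)|b|^2$, because $\|b_k\|_\infty=o(1)$ and $|b|=O(1)$. The numerator of (23) is therefore
$$1+\sum_kQ(b_k)+t\sum_{k<l}\int\xi f_jb_kb_l+o(t)|b|^2.\tag{24}$$

*Step 4: the denominator.* Put $v_k=S(a_k^2)-(Sa_k)^2$. Taylor's formula gives $\gamma_k\ge(\frac12-o(1))Q(v_k)$. Let $S'$ denote smoothing with bandwidth $h/\sqrt2$. Write the variance $v_k$ using two independent normal variables and rotate them by $45$ degrees. This gives
$$v_k=S'z_k,\qquad z_k(x)=\tfrac12E\big\{a_k(x+h\zeta/\sqrt2)-a_k(x-h\zeta/\sqrt2)\big\}^2\ge0 .$$

We have $Q=(1+o(1))w_j\mathbb E_n/\lambda_j$. By (12), $S'Q_k=(1+o(1))S'f_{j,k}$ uniformly. Since $z_k\ge0$,
$$Q(v_k)=\int z_k\,S'Q_k=(1+o(1))\int f_{j,k}v_k .$$
Finally, $h(Sa_k)'(x)=E[\zeta\,a_k(x+h\zeta)]$, so $v_k\ge h^2|(Sa_k)'|^2$. Thus $\gamma_k\ge(1-o(1))\,t\int f_{j,k}b_k'^2$, and the denominator of (23) is at least
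$$1+\sum_kQ(b_k)+t\sum_k\int f_{j,k}b_k'^2-o(t)|b|^2.\tag{25}$$

*Step 5: comparison.* The difference between (25) and (24) is $t\mathcal Q(b)-o(t)|b|^2$, where
$$\mathcal Q(b)=\sum_k\int f_{j,k}b_k'^2-\sum_{k<l}\int\xi f_jb_kb_l .$$
Let $u_k\in H^1$ satisfy $\int f_{j,k}u_k=0$. Apply (C) to $\prod_kf_{j,k}(1+su_k)$ and let $s\to0$, using (4) and the identity in (9). This gives $\mathcal Q(u)\ge\frac c4\sum_k\int f_{j,k}u_k^2$. Since $\xi$ is bounded, it follows that $\mathcal Q(u)\ge c'|u|^2$ for some $c'>0$.

Our $b_k$ satisfy $\int f_{j,k}b_k=o(|b|)$, so $\mathcal Q(b)\ge(c'-o(1))|b|^2$. Hence $D(\varphi)<1$ unless $b=0$. As $S$ is injective, $b=0$ means $\varphi=\hat f_j$. ∎

### A.8 Proof of Theorem 4.5

(a) and (b). Suppose that $\varphi\in\mathcal P_h$ has $D(\varphi)\ge1$. By Lemma 4.2(b),
$$Z(\varphi)+O(t)\ge\int(1+t\xi)\mathcal N\varphi\ge1-\omega_n\{t+1-Z(\varphi)\}.$$
This gives first $1-Z(\varphi)=O(t)$ and then (6). By Lemma 4.4, $D\le1$ on $\mathcal P_h$, with equality only at the $\hat f_j$.

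For any candidate $e$, (3) and (5) now give $l_n(e)\ge l_n(G(e))\ge l_n(\hat e)$. Equality forces $e=G(e)$ and forces every $\varphi_i$ to be one of the $\hat f_j$. Merging copies then yields a minimizer with at most $m$ components. By the uniqueness in Lemma 4.1, it is $\hat e$. The same proof gives (a), and in particular $D_h\le1$ on $\mathcal P_h$.

(c) With high probability $\hat e$ is feasible. A solution $e$ therefore has $l_n(e)\le l_n(\hat e)\le l_n(e^h)$. It also has $\varphi_i\in\mathcal P_h$ and $M\le1/\varepsilon_n$. By (17),
$$\sum_i\alpha_i\{1-D_h(\varphi_i)\}\le\frac{C\Lambda}{n\varepsilon_n}.$$
Each summand is nonnegative by part (a). Hence, for every $i$,
$$1-D_h(\varphi_i)\le\frac{C\Lambda}{n\varepsilon_n^2}=o(t).$$
Since $g/q_h=1+t\xi+o(t)$, every $\varphi_i$ satisfies (6). Lemma 4.4 and (5) show as before that $e$ is a splitting of $\hat e$. Conversely, all feasible splittings have the same objective value. ∎

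### A.9 Proof of Theorem 4.6

By Lemma 4.1, it suffices to find a feasible candidate with objective value below $l_n(\hat e)$. In the free problem, any $\varphi$ with $D(\varphi)>1$ provides one. Indeed, adding a component $s\varphi$ changes $l_n$ by $s\{1-D(\varphi)\}+O(s^2)$.

(c) After slight smoothing, we may assume that $\varphi$ satisfies the regularity in (i) and still has $I(\varphi)<\int\xi\varphi$. Then $Z(\varphi)=1-tI(\varphi)+o(t)$. Lemma 4.2(a) gives
$$D(\varphi)=1+t\Big\{\int\xi\varphi-I(\varphi)\Big\}+o(t)>1 .$$

(b) For $k=1,2$, choose a nonzero cosine polynomial $p_k$ orthogonal to $1,f_{1,k},\dots,f_{m,k}$. Put $u_k=p_k/f_{1,k}$, regarded as a function of $x_k$. Let
$$\varphi_s\propto\hat f_1\exp\{s(u_1\pm u_2)\},\qquad Q=(\mathcal N\hat f_1)\mu .$$
Replace $\hat\lambda_1\hat f_1$ by the two components $\frac12\hat\lambda_1\varphi_s$ and $\frac12\hat\lambda_1\varphi_{-s}$. This is feasible in both problems and changes $\hat q$ by $O(s^2)$. Using $SQ_k=\hat f_{1,k}$ and (5), the change in $l_n$ is
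$$-\hat\lambda_1s^2\{\pm\operatorname{Cov}_Q(u_1,u_2)+O(t)\}+o(s^2).$$
The sign is ours to choose, and $t=o(n^{-1/2})$. So it suffices to show that $\sqrt n\operatorname{Cov}_Q(u_1,u_2)$ has a nondegenerate normal limit.

Put $y=w_1u_1u_2$. By (iv) and $nh^4\to0$, both $\sigma^2$ and $\sigma\sqrt{\Lambda/n}$ are $o(n^{-1/2})$. We have $Q(u_k)=O_P(\sigma)$, and $\mathbb E(ya)=0$ for every additive $a$. Expanding $w_1^{\hat\delta}$ and using (13) gives
$$\hat\lambda_1\operatorname{Cov}_Q(u_1,u_2)=(\mathbb E_n-\mathbb E)y-\mathbb E(y\,TS\hat\delta)+o_P(n^{-1/2}).$$
Apply (15) with $a=H_h^{-1}S^*T^*y$, where $S^*$ is the adjoint in $\mathcal H$. By (8), this $a$ converges uniformly to $H^{-1}T^*y$. Using (13) once more, we obtain
$$\hat\lambda_1\operatorname{Cov}_Q(u_1,u_2)=(\mathbb E_n-\mathbb E)(y-TH^{-1}T^*y)+o_P(n^{-1/2}).$$

The operator $TH^{-1}T^*$ is the orthogonal projection onto the range of $T$, which contains the constants. The limiting variance is thus positive unless $y=Ta$ for some $a$. In that case $\lambda_1f_1u_1u_2=\sum_j\lambda_jf_ja_j$. Integrating against $p_1(x_1)p_2(x_2)$ gives a positive number on the left and zero on the right, a contradiction.

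(a) By passing to subsequences and using the construction in (b), we may assume $nh^r/\log n\to0$. Partition $\Omega$ into equal cubes of side between $h$ and $2h$. For large $n$ there are at least $n/\log n$ of them.

Fix $K$. We claim that with high probability some cube contains at least $Knh^r$ observations. This is immediate if $Knh^r\le1$. Otherwise each cube does so with probability at least $\exp(-C_Knh^r)=n^{-o(1)}$, by the binomial formula. The claim follows because multinomial counts are negatively associated (Joag-Dev and Proschan 1983).

Let $z$ be the center of such a cube, and let $\varphi=\prod_ks_h(\cdot,z_k)$. Since $s_h(x,z_k)\ge K_h(x-z_k)$, we have $\mathcal N\varphi\gtrsim h^{-r}$ on the cube. As $\hat q$ is bounded, $D(\varphi)\gtrsim K$. This exceeds $1$ when $K$ is large. ∎
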